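# The mesh-uniform decay rate of upwind schemes for discrete-velocity models with compact boundary feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best exponential rate, with mesh-independent constants, of the upwind splitting scheme for linear discrete-velocity models on a cube. The velocities are non-zero, the collision matrix is fixed, and the Courant number is fixed and less than one. For compact boundary feedback, including zero inflow, the numerical exponent is the maximum of three numbers. One is the exponent of the differential equation, and the other two come from the numerical viscosity across and along the flow. Each of these two can dominate. For a planar six-velocity gas mixture with zero inflow, the numerical decay rate is less than $0.68$ times the true one. For a stable one-dimensional closed loop, the scheme is unstable on every fine mesh. For axis-parallel velocities of equal length, the two exponents agree under every bounded, consistently discretized feedback.

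**Keywords:** Discrete-velocity models, Numerical boundary control, Upwind scheme, Numerical viscosity, Growth bound.

## 1 Introduction

This paper follows up the work of Yang and Yong [16]. They proved that an upwind splitting scheme for multi-dimensional (multi-D) discrete-velocity models decays exponentially under dissipative boundary laws, with constants independent of the mesh. Their simulations show almost the same rate on different meshes. We ask whether the best mesh-independent rate of the scheme is the decay rate of the model. Let us first recall what is known.

The boundary stabilization of one-dimensional hyperbolic systems is well developed [3]. When the boundary law is not dissipative, stability depends on arithmetic relations between the transit times, as in Silkowski's theorem for difference equations [7, Chapter 9]. In several dimensions, weighted Lyapunov functions were constructed in [9] and, for discrete-velocity models, in [15].

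At the numerical level, discrete Lyapunov functions give sufficient conditions for stability and lower bounds for the rate [1, 5, 16]. The effect of numerical viscosity on these bounds is studied in [2] and, for decoupled multi-D systems, in [8]. Non-dissipative schemes can lose uniform decay through waves at the scale of the grid, and adding viscosity is a standard remedy [17]. On the other hand, Bastin, Coron and Hayat [4] showed by a one-dimensional example that a small diffusion can destabilize a closed loop. Together with [16], this is the closest earlier work. We know of no exact formula for the numerical rate of a coupled multi-D system.

Here we give such a formula on the cube, for non-zero velocities, a fixed collision matrix and a fixed Courant number below one. Let $\omega_{\rm pde}$ be the growth exponent of the model and $\omega_{\rm num}$ the mesh-uniform exponent of the scheme. For every compact, consistently discretized feedback, Theorem 3.10 states that
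$$\omega_{\rm num}=\max\{\omega_{\rm pde},\ \omega_{\rm slice},\ \omega_{\rm loop}\}.$$
No dissipativity is required. The number $\omega_{\rm loop}$ describes the discrete counterpart of the effect found in [4]. The number $\omega_{\rm slice}$ is purely multi-D and matters even without feedback. Oscillations of wavelength $\sqrt{\Delta x}$ across a slice of the cube are damped by different amounts for different velocities. As in Turing's mechanism [13], unequal damping can slow the decay.

The main difficulty is that finitely many velocities give no compactness by velocity averaging. Every subspace spanned by some of the velocities carries its own high-frequency problem. We separate these problems by an expansion modelled on the Weinberg–van Winter equation of $N$-body theory [12, Section XIII.5]. Describing a sequence of discretizations by several limit problems is a familiar idea from [6].

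The paper proceeds as follows. Section 2 introduces the model and the three exponents. Section 3 proves the formula and gives conditions under which $\omega_{\rm num}=\omega_{\rm pde}$. Section 4 treats the coplanar model and two examples with $\omega_{\rm num}>\omega_{\rm pde}$. Section 5 lists what remains open.

## 2 Discrete-velocity models with boundary feedback

Let $\Omega=(0,1)^d$, let $v_k=(v_{k1},\dots,v_{kd})$, $1\le k\le K$, be the velocities, and let $Q$ be a constant real matrix. We consider
$$\partial_tf_k+v_k\cdot\nabla f_k=(Qf)_k,\qquad f_-=Bf_+ . \tag{2.1}$$
Here $f_+$ and $f_-$ are the outgoing and incoming traces. They belong to
$$X_\pm=\bigoplus_kL^2(\Gamma_k^\pm,|v_k\cdot\mathbf n|\,dS),\qquad \Gamma_k^\pm=\{x\in\partial\Omega:\pm v_k\cdot\mathbf n>0\}.$$
Functions are complex-valued. We write $\|\cdot\|$ for the $L^2$ norms on $\Omega$ and in $X_\pm$. The notation $\|\cdot\|_w$ means that $|f_k|^2$ is integrated with a weight $w_k$.

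**Assumption 2.1.** All $v_k$ are non-zero, $B:X_+\to X_-$ is linear, and one of the following holds.

- **(I)** $B$ is compact.
- **(II)** $B$ is bounded, each $v_k$ is parallel to a coordinate axis, and all $|v_k|$ are equal.

Case (I) contains zero inflow, every bounded law with finitely many sensors or actuators, and every feedback matrix when $d=1$.

The stationary transport problem
$$(\lambda+v_k\cdot\nabla)f_k=F_k,\qquad f_-=g \tag{2.2}$$
is solved along characteristics. For smooth positive weights, its solution satisfies
$$2\operatorname{Re}\lambda\,\|f\|_w^2+\|f_+\|_w^2=\sum_k\int_\Omega(v_k\cdot\nabla w_k)|f_k|^2+2\operatorname{Re}\langle F,f\rangle_w+\|g\|_w^2. \tag{2.3}$$
The weight $w_k^*=1+L\prod_{v_{ki}>0}x_i\prod_{v_{ki}<0}(1-x_i)$ equals $1$ on $\Gamma^-_k$. As $L\to\infty$, it tends to infinity almost everywhere on $\Gamma_k^+$, and uniformly in case (II). In both cases we can therefore fix $L$ so that
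$$\|B\varphi\|\le\tfrac12\|\varphi\|_{w^*}\qquad(\varphi\in X_+). \tag{2.4}$$
By (2.3), the operator $\mathcal A$ of (2.1) is dissipative in this norm after subtracting a constant. For $F=0$ and large $\operatorname{Re}\lambda$, the map $g\mapsto Bf_+$ has norm at most $1/2$, which gives the range condition. Thus $\mathcal A$ generates a semigroup $S(t)$ by the Lumer–Phillips theorem (compare [10]). We denote its growth bound by $\omega_{\rm pde}$.

**The slice exponent.** Let $\mathcal E$ be the finite family of subspaces spanned by subsets of the velocities, including $\{0\}$. Put
$$\nu_k(\eta)=\frac12\sum_{i=1}^d|v_{ki}|\,\eta_i^2 .$$
Take $E\in\mathcal E$ with $0<\dim E<d$, and take $y,\eta\in E^\perp$. On the slice $\Omega_y=\{x'\in E:x'+y\in\Omega\}$, consider
$$\big(\lambda+\nu_k(\eta)+v_k\cdot\nabla\big)\Phi_k=\sum_{l:\,v_l\in E}Q_{kl}\Phi_l\quad(v_k\in E),\qquad \Phi_-=0. \tag{2.5}$$
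We define $\omega_{\rm slice}$ as the supremum of $\operatorname{Re}\lambda$ over all $(E,y,\eta,\lambda)$ for which (2.5) has a non-zero $L^2$ solution. Throughout, $\sup\emptyset=-\infty$.

**The loop exponent.** Let $\mathsf A$ be the set of non-zero values of $|v_{ki}|$. For a direction $i$ and a number $c\ne0$, consider the *class* $\mathcal K=\{k:v_{ki}=c\}$. Its entrance face is $x_i=0$ if $c>0$ and $x_i=1$ if $c<0$. Given $g\in X_-$, solve
$$v_k\cdot\nabla\varphi_k=\sum_{l\in\mathcal K}Q_{kl}\varphi_l\qquad(k\in\mathcal K), \tag{2.6}$$
with $\varphi_k=g_k$ on the entrance face and $\varphi_k=0$ on the rest of $\Gamma_k^-$. The solution exists and is unique, since $x_i/c$ acts as a time variable.

Define $W_a:X_-\to X_+$ by setting $(W_ag)_k=\varphi_k$ on the face opposite to the entrance, for all classes with $|c|=a$. All other entries of $W_ag$ are zero.

Let $\mathbb T$ be the closure of $\{(e^{-\mathrm i\tau/a})_{a\in\mathsf A}:\tau\in\mathbb R\}$, and let $r$ be the ratio $\Delta t/\Delta x$ of the scheme below. For $\gamma\in\mathbb R$, $\theta\in\mathbb T$ and $s\ge0$, put
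$$\mathcal W(\gamma,\theta,s)=\sum_{a\in\mathsf A}\theta_a\exp\Big(-\frac\gamma a-s\,\frac{1-ra}{a^2}\Big)W_a. \tag{2.7}$$
We define $\omega_{\rm loop}$ as the supremum of those $\gamma$ for which $1$ is an eigenvalue of $B\mathcal W(\gamma,\theta,s)$ for some $\theta$ and $s$.

## 3 Main results

### 3.1 Numerical schemes

We use the schemes of [16], with $\Delta x=1/N$ and interior indices $\boldsymbol j\in\{1,\dots,N-1\}^d$. The ratio $r=\Delta t/\Delta x>0$ is fixed. Put $c_{ki}=r|v_{ki}|$ and $\sigma_{ki}=\operatorname{sign}v_{ki}$. We impose the strict CFL condition
$$c_{k0}:=1-\sum_{i=1}^dc_{ki}>0\qquad(1\le k\le K). \tag{3.1}$$
The advection step is
$$\tilde f_{k,\boldsymbol j}=c_{k0}f_{k,\boldsymbol j}+\sum_{i=1}^dc_{ki}f_{k,\boldsymbol j-\sigma_{ki}\boldsymbol e_i}. \tag{3.2}$$
The collision step is either $f^{n+1}=(I+\Delta tQ)\tilde f^n$ or $f^{n+1}=(I-\Delta tQ)^{-1}\tilde f^n$.

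Set $h=1/(N-1)$ and $\delta=rh$. We identify grid functions with functions that are constant on the cubes of side $h$ tiling $\Omega$, and similarly on the faces. Cell averaging is denoted by $P_h$. The numerical outgoing variables of [16] are then exactly the trace $f_+$.

If $g$ denotes the incoming boundary values, (3.2) has the form $\tilde f=Tf+\delta Jg$ with $T=\operatorname{diag}(T_k)$. Both collision steps have the form $(I-\delta Q_h)^{-1}$ with $Q_h\to Q$. The numerical boundary condition is $g=B_hf_+$, where $B_h$ maps grid functions to grid functions and is consistent in the sense that
$$\|(B_h-B)P_h\|\to0. \tag{3.3}$$
In case (I) one may take $B_h=P_hB$. We write one full step as $f^{n+1}=Uf^n$. Assumption 2.1, (3.1) and (3.3) are in force from now on.

**Definition 3.1.** The exponent $\omega_{\rm num}$ is the infimum of those $\omega$ for which there are $C$ and $N_0$ such that
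$$\|U^n\|\le Ce^{\omega n\Delta t}\qquad\text{for all }n\ge0,\ N\ge N_0 .$$

Thus $\omega_{\rm num}<0$ is the stability notion of [16, Definition 3.3], for fixed $r$ and fine meshes. Since $\delta/\Delta t\to1$, we may replace $\Delta t$ by $\delta$ in the definition. Limits below are taken along sequences of meshes with $h\to0$, and the index $h$ is often omitted.

### 3.2 Reduction to quasimodes

Write $z=e^{\lambda\delta}$ and $\tau=\operatorname{Im}\lambda$. The discrete counterpart of (2.2) is
$$zf-Tf-\delta Jg=\delta F. \tag{3.4}$$

**Lemma 3.2.** *Let $\operatorname{Re}\lambda$ lie in a bounded set and let $h$ be small. Then (3.4) is uniquely solvable, and the following estimates hold.*

(a) $\|f\|+\|f_+\|\le C(\|F\|+\|g\|)$.

(b) $\|f_+\|^2+\delta^{-1}|z-1|^2\|f\|^2\le C(\|f\|^2+\|f\|\|F\|+\|g\|^2+\delta\|F\|^2)$.

(c) $\|f_+\|\le C(\|f\|+\|F\|+\|g-Bf_+\|)$. *If $\operatorname{Re}\lambda$ equals a sufficiently large constant $\kappa_0$, then $\|f\|+\|f_+\|\le C(\|F\|+\|g-Bf_+\|)$. The same holds with $B_h$ in place of $B$.*

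(d) $\|U^n\|\le Ce^{Cn\delta}$.

*Proof.* Since (3.2) is a convex combination,
$$|\tilde f_{k,\boldsymbol j}|^2+c_{k0}|\tilde f_{k,\boldsymbol j}-f_{k,\boldsymbol j}|^2\le c_{k0}|f_{k,\boldsymbol j}|^2+\sum_ic_{ki}|f_{k,\boldsymbol j-\sigma_{ki}\boldsymbol e_i}|^2 .$$
Multiply by the integral of $w_k$ over the cell, sum, and shift indices as in [16, Lemma 3.4]. This gives
$$\begin{aligned}
&\frac{\|\tilde f\|_w^2-\|f\|_w^2}{\delta}+\frac{c_w}\delta\|\tilde f-f\|^2+\|f_+\|_w^2\\
&\qquad\le\sum_k\int_\Omega(v_k\cdot\nabla w_k)|f_k|^2+\|g\|_w^2+C_wh\big(\|f\|^2+\|g\|^2+\|f_+\|^2\big).
\end{aligned}\tag{3.5}$$
With $w=w^*$ and (2.4), we obtain (d).

For a solution of (3.4) we have $\tilde f=zf-\delta F$. The first quotient in (3.5) is then at least $2\operatorname{Re}\lambda\|f\|_w^2-2|z|\|f\|_w\|F\|_w$. The weight $w_k=e^{-\kappa v_k\cdot x}$ with large $\kappa$ gives (a), and hence solvability. The weight $w=1$ gives (b), and $w=w^*$ gives (c). ∎

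By (2.3), estimates (a)–(c) also hold for (2.2), without the terms containing $\delta$.

**Lemma 3.3.** *Fix $\lambda$. If the data $(F,g)$ in (3.4) converge strongly (weakly), then $(f,f_+)$ converges strongly (weakly) to the solution of (2.2) and its trace.*

*Proof.* Suppose first that the limit data are smooth, with compact support in $\Omega$ and in the open faces. Then the solution of (2.2) is smooth on $\bar\Omega$, and its truncation error tends to zero. Lemma 3.2(a) and density give the strong statement.

For $\psi\in C^\infty(\bar\Omega)$, summation by parts gives
$$\langle F,\psi\rangle=\sum_k\langle f_k,(\bar\lambda-v_k\cdot\nabla)\psi_k\rangle+\langle f_+,\psi_+\rangle-\langle g,\psi_-\rangle+o(1).$$
This identifies every weak limit. ∎

**Definition 3.4.** A *discrete quasimode of exponent $\gamma$* is a sequence of solutions of (3.4), with $h\to0$ and $|\tau|\le\pi/\delta$, such that
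$$\operatorname{Re}\lambda\to\gamma,\qquad\|f\|\to1,\qquad F-Qf\to0,\qquad g-Bf_+\to0. \tag{3.6}$$
A *continuous quasimode* is a sequence of solutions of (2.2) satisfying (3.6).

By Lemma 3.2(c) and (b), the quantities $\|f_+\|$, $\|g\|$ and $h\tau^2$ are bounded along a discrete quasimode. In particular $z\to1$.

**Lemma 3.5.** *The numbers $\omega_{\rm num}$ and $\omega_{\rm pde}$ are the suprema of the exponents of discrete and continuous quasimodes, respectively.*

*Proof.* If $g=B_hf_+$ in (3.4), then
$$(I-\delta Q_h)(z-U)f=\delta(F-zQ_hf). \tag{3.7}$$
Suppose $\|f\|=1$, $(z-U)f=o(\delta)$ and $\operatorname{Re}\lambda\to\gamma$. Then $F$ is bounded, so $z\to1$ by Lemma 3.2, and $f$ is a quasimode.

Conversely, take a quasimode and put $b=B_hf_+-g\to0$. By Lemma 3.2(c), we can solve (3.4) at $\kappa_0+\mathrm i\tau$ with zero source and $g'=B_hf'_++b$, and the solution $f'$ tends to zero. Then $f+f'$ satisfies the numerical boundary condition exactly, and its source at $\lambda$ is $F+o(1)$. Hence $(z-U)(f+f')=o(\delta)$. If $\gamma>\omega_{\rm num}$, this contradicts the bound on $\delta(z-U)^{-1}$ given by the Neumann series. So every exponent is at most $\omega_{\rm num}$.

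Now let $\omega$ exceed the supremum of the exponents. By the first paragraph and Lemma 3.2(d), $\delta(z-U)^{-1}$ exists and is uniformly bounded for $|z|\ge e^{\omega\delta}$ and small $h$. Put $V=e^{-\omega\delta}U$ and $y^n=\min(1,n\delta)V^nf$. Then
$$y^{n+1}-Vy^n=\delta F^n,\qquad \delta\sum_n\|F^n\|^2\le C\|f\|^2 .$$
Parseval's identity yields $\delta\sum_n\|y^n\|^2\le C\|f\|^2$. Also, $\|V^nf\|\le C\|V^mf\|$ when $0\le(n-m)\delta\le1$. Averaging over $m$ gives $\|V^n\|\le C$, so $\omega_{\rm num}\le\omega$.

For (2.1), the same correction turns quasimodes into approximate eigenvectors of $\mathcal A$. The claim then follows from the Gearhart–Prüss theorem [11]: the growth bound of a semigroup on a Hilbert space is the infimum of those $\omega$ for which the resolvent exists and is bounded on $\operatorname{Re}\lambda>\omega$. ∎

**Lemma 3.6.** $\omega_{\rm pde}\le\omega_{\rm num}$.

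*Proof.* Let $u\in L^2$ and let $\lambda$ be real and large. By (3.7) and Lemmas 3.2 and 3.3, $\delta(z-U)^{-1}P_hu$ converges weakly to $(\lambda-\mathcal A)^{-1}u$. Thus the Laplace transforms of $t\mapsto\langle U^{\lfloor t/\delta\rfloor}P_hu,u'\rangle$ converge to that of $\langle S(t)u,u'\rangle$, for every $u'\in L^2$. For $\omega>\omega_{\rm num}$, these functions are bounded by $Ce^{\omega t}\|u\|\|u'\|$. Their weak-$*$ limit $\langle S(t)u,u'\rangle$ inherits this bound. ∎

### 3.3 Frequency localization

In this subsection $\operatorname{Re}\lambda$ and $h\tau^2$ are bounded, and functions on $\Omega$ are extended by zero. Put $R_k=\delta(z-T_k)^{-1}$ and $R=\operatorname{diag}(R_k)$.

On all of $\mathbb R^d$, the step (3.2) is the Fourier multiplier
$$\hat T_k(\xi)=c_{k0}+\sum_ic_{ki}e^{-\mathrm i\sigma_{ki}h\xi_i}.$$
Its powers are averages of translations along a random walk that is monotone in each coordinate. Such a walk cannot re-enter the cube. Hence $T_k^n=1_\Omega\hat T_k(D)^n$, where $D=-\mathrm i\nabla$.

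Fix $t_0>\sqrt d/\min_k|v_k|$ and let $M=\lceil t_0/\delta\rceil$. The displacement after $M$ steps tends to $t_0v_k$ in probability, so $\|T_k^M\|\to0$. Therefore, in operator norm,
$$R_k=1_\Omega\,\mu_{k,h}(D)+o(1),\qquad\mu_{k,h}=\delta\sum_{n<M}z^{-n-1}\hat T_k^{\,n},\qquad|\mu_{k,h}|\le C\min\Big(1,\frac{\delta}{|z-\hat T_k|}\Big). \tag{3.8}$$
On sets where $v_k\cdot\xi$ and $\sqrt h\,\xi$ are bounded, we have $\hat T_k=1-\mathrm i\delta v_k\cdot\xi-\delta\nu_k(\sqrt h\,\xi)+o(\delta)$. For fixed $\lambda$ it follows that, uniformly on such sets,
$$\mu_{k,h}(\xi)=\mu_k(\xi,\sqrt h\,\xi)+o(1),\qquad\mu_k(\xi,\eta):=\int_0^{t_0}e^{-t(\lambda+\mathrm iv_k\cdot\xi+\nu_k(\eta))}dt. \tag{3.9}$$

Let $\ell_h(\xi)=p_h\cdot\xi+q_h$ be real affine functions with $p_h\neq0$. We call a bounded sequence $u_h\in L^2(\mathbb R^d)$ *tight for $\ell_h$* if
$$\lim_{L\to\infty}\limsup_{h\to0}\int_{|\ell_h(\xi)|>L}|\hat u_h|^2d\xi=0 .$$
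Two facts will be used repeatedly.

- If a sequence is tight for several affine functions, and a fixed linear combination of them is a constant tending to $\pm\infty$, then the sequence tends to zero.
- If a sequence is supported in a fixed bounded set and is tight for each $\xi_i$, then it is precompact.

**Lemma 3.7.** *The operators $R_k$ preserve tightness. For every bounded sequence $F$ of grid functions, $R_kF$ is tight for $v_k\cdot\xi+\tau$, and for $\sqrt h\,\xi_i$ whenever $v_{ki}\ne0$.*

*Proof.* For the first claim, by (3.8), it suffices to consider multiplication by $1_\Omega$. After a modulation we may assume $q_h=0$. Tightness is then equivalent to
$$\lim_{\varepsilon\to0}\limsup_{h\to0}\sup_{|t|\le\varepsilon}\|u_h(\cdot+tp_h)-u_h\|=0 .$$
Suppose a set $S$ meets every line parallel to $p_h$ in length at most $\varepsilon|p_h|$. Bernstein's inequality on these lines gives
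$$\|u_h\|_{L^2(S)}\le C\sqrt{L\varepsilon}\,\|u_h\|+\|1_{|p_h\cdot D|>L}\,u_h\|. \tag{3.10}$$
By convexity, the symmetric difference of $\Omega$ and $\Omega-tp_h$ is such a set with $\varepsilon=2|t|$. Hence $1_\Omega u_h$ is tight.

For the second claim it now suffices to study the grid function $u=\mu_{k,h}(D)F$. By (3.8), its Fourier mass outside $\Sigma=\{|z-\hat T_k|\le L\delta\}$ is $O(L^{-2})$. Moreover,
$$1-|\hat T_k|^2\ge4c_{k0}\sum_ic_{ki}\sin^2(h\xi_i/2).$$
So $\sin^2(h\xi_i/2)\le C_Lh$ on $\Sigma$ whenever $v_{ki}\ne0$.

Since $u$ is piecewise constant, for $|h\xi_i|\le\pi$ and integers $n\ne0$ we have
$$|\hat u(\xi+2\pi n\boldsymbol e_i/h)|=\frac{|h\xi_i|}{|h\xi_i+2\pi n|}\,|\hat u(\xi)|.$$
Thus the part of $\Sigma$ where $|h\xi_i|>\pi$ for one of these $i$ carries mass $O_L(h)$. On the rest of $\Sigma$, these $i$ satisfy $h\xi_i^2\le C_L$. There $z-\hat T_k=\mathrm i\delta(\tau+v_k\cdot\xi)+O_L(\delta)$, so $|\tau+v_k\cdot\xi|\le C_L$. ∎

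We first treat bounded time frequencies. For $E\in\mathcal E$, let $R_E=\sum_{v_k\in E}R_k$, where $R_k$ acts on the $k$-th component and annihilates the others.

**Lemma 3.8.** *Fix $\lambda$ with $\operatorname{Re}\lambda>\omega_{\rm slice}$, and let $E\in\mathcal E$.*

(a) *If $f$ is bounded and $f-R_EQf$ converges, then $f$ is tight for $p\cdot\xi$ for all non-zero $p\in E$. It is also tight for $\sqrt h\,\xi_i$ whenever $\boldsymbol e_i\notin E^\perp$.*

(b) *If $E\ne\mathbb R^d$, then $G_E=(I-R_EQ)^{-1}$ exists and is uniformly bounded for small $h$, and it preserves tightness.*

*Proof.* We use induction on $\dim E$, for all such $\lambda$ and all sequences of meshes. The case $E=\{0\}$ is trivial.

**Step 1. Proof of (a).** Let $u=f-R_EQf$. For $E'\in\mathcal E$ with $E'\subsetneq E$, the induction hypothesis gives
$$f=G_{E'}\Big(u+\sum_{v_k\in E\setminus E'}R_kQf\Big).$$
Start with $E'=\{0\}$. In the $k$-th term, replace $f$ by the same identity for $E'+\mathbb Rv_k$, and continue until $E$ is reached. This writes $f$ as a finite sum of terms of two kinds.

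The first kind is a product of tightness-preserving operators applied to the convergent sequence $u$. The second kind is
$$R_{k_1}Q\,G_{E_1}R_{k_2}Q\cdots G_{E_{m-1}}R_{k_m}Qf,$$
where $v_{k_1},\dots,v_{k_m}$ is a basis of $E$. Each $R_{k_j}$ creates the tightness described in Lemma 3.7, and the factors to its left preserve it. This proves (a).

**Step 2. Boundedness of $G_E$.** Suppose it fails. The spaces are finite-dimensional, so along a subsequence there are unit vectors $f$ with $f-R_EQf\to0$.

If $\boldsymbol e_i\in E^\perp$, then $x_i$ is only a parameter, both in $R_E$ and in (2.5). We choose $f$ independent of these coordinates, apply (a), and then delete them. Now every face is transversal to some vector of $E$, and $f$ is tight for every $\sqrt h\,\xi_i$.

Write $x=x'+y$ and $\xi=\xi'+\xi''$ according to $E\oplus E^\perp$. Let $\mu=\operatorname{diag}(1_{v_k\in E}\,\mu_k)$. By (a), (3.8) and (3.9),
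$$f=1_\Omega u+o(1),\qquad u:=\mu(D',\sqrt hD'')Qf .$$
Take $\phi\in C_c^\infty(E^\perp)$ with $\|\phi\|=1$, and let $\phi_\varepsilon$ be its $L^2$-normalized dilate of width $\varepsilon$. With $\varepsilon=h^{1/4}$, consider the isometry
$$(\mathcal Gf)(x';y_0,\xi'')=(2\pi)^{-\frac12\dim E^\perp}\int_{E^\perp}f(x'+y)\,\phi_\varepsilon(y-y_0)\,e^{-\mathrm i\xi''\cdot y}\,dy .$$
If $E^\perp=\{0\}$ after the deletion, $\mathcal G$ is the identity.

The symbol $\mu$ is uniformly Lipschitz in $\eta$, because $|\nabla\nu_k|^2\le C\nu_k$. Plancherel's theorem therefore gives
$$\|\mathcal Gu-\mu(D',\sqrt h\,\xi'')Q\,\mathcal Gf\|=O(\sqrt h/\varepsilon)\to0 .$$
Also, $\|\mathcal G(1_\Omega u)-1_{\Omega_{y_0}}\mathcal Gu\|$ is at most the norm of $u$ on a $C\varepsilon$-neighbourhood of $\partial\Omega$. This tends to zero by (3.10) and transversality. Hence $\Phi=\mathcal Gf(\cdot\,;y_0,\xi'')$ satisfies
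$$\iint\big\|\Phi-1_{\Omega_{y_0}}\mu(D',\sqrt h\,\xi'')Q\Phi\big\|_{L^2(E)}^2\,dy_0\,d\xi''\to0. \tag{3.11}$$

Choose $L_n$ with $\limsup_h\|1_{|D'|>L_n}f\|^2<8^{-n}$ for $n\ge1$. Apply Markov's inequality to the probability measure $\|\Phi\|^2dy_0d\xi''$, and note that $\sum4^{-n}<1$. We find points $(y_0,\xi'')$, depending on $h$, at which $\Phi\ne0$ and the following hold:

- $\sqrt h\,\xi''$ is bounded;
- the integrand of (3.11) is $o(\|\Phi\|^2)$;
- $\|1_{|D'|>L_n}\Phi\|^2\le2^{-n}\|\Phi\|^2$ for all $n\le n(h)$, where $n(h)\to\infty$.

The points $y_0$ and the supports of $\Phi$ are bounded, so the functions $\Phi/\|\Phi\|$ are precompact. Along a subsequence, $y_0\to y$, $\sqrt h\,\xi''\to\eta$ and $\Phi/\|\Phi\|\to\Phi_\infty$. By transversality, $1_{\Omega_{y_0}}\to1_{\Omega_y}$ almost everywhere. Thus
$$\Phi_\infty=1_{\Omega_y}\mu(D',\eta)Q\Phi_\infty,\qquad\|\Phi_\infty\|=1 .$$
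This is (2.5) integrated along characteristics. It contradicts $\operatorname{Re}\lambda>\omega_{\rm slice}$.

**Step 3. $G_E$ preserves tightness.** Let $\mathcal X$ be the Banach space of bounded sequences of grid functions modulo null sequences. The sequences that are tight for a given $\ell_h$ form a closed subspace $\mathcal V$.

By Lemma 3.2(a) and Cauchy's estimates, $R_E$ is an entire function of $\lambda$ with values in the bounded operators on $\mathcal X$. By Step 2, $G_E$ is holomorphic on $\operatorname{Re}\lambda>\omega_{\rm slice}$. For large $\operatorname{Re}\lambda$ we have $\|R_E\|\le1/\operatorname{Re}\lambda$. There $G_E$ is a Neumann series, and it preserves $\mathcal V$ by Lemma 3.7. For $u\in\mathcal V$, the holomorphic function $\lambda\mapsto G_Eu\bmod\mathcal V$ therefore vanishes on the whole half-plane. ∎

We turn to large time frequencies. For $a\in\mathsf A$, put $\zeta_a=ra/(z-1+ra)$. Since $h\tau^2$ is bounded, $\zeta_a\to1$, and Taylor's formula gives
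$$-\frac1h\log\zeta_a=\frac\lambda a+\frac{h\tau^2}{2}\cdot\frac{1-ra}{a^2}+o(1). \tag{3.12}$$

**Lemma 3.9.** *Suppose $|\tau|\to\infty$.*

(a) *$(I-RQ)^{-1}$ exists and is uniformly bounded for small $h$.*

(b) *Suppose also that $\operatorname{Re}\lambda\to\gamma$, $h\tau^2/2\to s$ and $e^{-\mathrm i\tau/a}\to\theta_a$ for all $a\in\mathsf A$. If $f$ solves (3.4) with $F-Qf\to0$ and inflow $g_h\to g$, then $f_+\rightharpoonup\mathcal W(\gamma,\theta,s)g$.*

*Proof.* (a) Expand $(RQ)^m$ into products of scalar operators $R_{k_1}\cdots R_{k_m}$. The absolute values of the coefficients sum to at most $C_0^m$, where $C_0$ depends only on $Q$. There are two kinds of products.

Suppose some $p\in\mathbb R^d$ satisfies $p\cdot v_{k_j}=1$ for all $j$. We fix one such $p$ for each subset of velocities that admits one. By (3.5) with $w=e^{-2\kappa p\cdot x}$, each factor has weighted norm at most $2/\kappa$, for large $\kappa$ and small $h$. So the product has norm at most $e^{C\kappa}(2/\kappa)^m$.

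Otherwise, there are $\alpha_j$ with $\sum\alpha_jv_{k_j}=0$ and $\sum\alpha_j=1$. Then $\sum\alpha_j(v_{k_j}\cdot\xi+\tau)=\tau$. By Lemma 3.7 the product maps every bounded sequence to a null sequence, so its norm tends to zero.

Choosing $\kappa\ge4C_0$ large and then $m$ large gives $\limsup\|(RQ)^m\|<1$. This proves (a).

(b) By (a) and Lemma 3.2(a), any two such sequences with the same $g$ differ by $o(1)$, together with their traces. It is therefore enough to construct one. By linearity and symmetry, let $g$ be carried by one class $\mathcal K=\{k:v_{ki}=a\}$ on the face $x_i=0$. Let $\varphi$ solve (2.6), with $\varphi_l=0$ for $l\notin\mathcal K$.

Let $Z$ be the grid function $\zeta_a^{\,j_i}$. By (3.12), uniformly in $x$,
$$Z=e^{-\mathrm i\tau x_i/a}\exp\Big(-x_i\Big[\frac\gamma a+s\,\frac{1-ra}{a^2}\Big]\Big)+o(1). \tag{3.13}$$
Solve (3.4) with $F=ZP_hQ\varphi$ and inflow $P_hg$.

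For $k\in\mathcal K$, the function $\psi_k=f_k/Z$ solves the upwind discretization of $v_k\cdot\nabla\psi_k=(Q\varphi)_k$, except that the difference in direction $i$ is multiplied by $1/\zeta_a$. This scheme is consistent because $\zeta_a\to1$. It is uniformly stable by Lemma 3.2(a), because $Z$ and $1/Z$ are bounded. The proof of Lemma 3.3 shows that $\psi_k\to\varphi_k$, together with its trace.

For $l\notin\mathcal K$, the source $F_l$ is tight for $v_l\cdot\xi+\tau v_{li}/a$. So $f_l$ is tight both for this function and for $v_l\cdot\xi+\tau$. As $v_{li}\ne a$, we get $f_l\to0$. Its trace tends to zero by Lemma 3.2(b).

Thus $f=Z\varphi+o(1)$ and $F-Qf\to0$. On the face $x_i=1$, $Z$ tends to the coefficient of $W_a$ in (2.7). On the lateral faces it tends weakly to zero by (3.13). ∎

### 3.4 The numerical exponent for compact feedback

These lemmas lead to the main result.

**Theorem 3.10.** *Let all velocities be non-zero, let $Q$ be any constant real matrix, and let $B$ be compact. Assume (3.1) and (3.3). Then, for either collision step,*
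$$\omega_{\rm num}=\max\{\omega_{\rm pde},\ \omega_{\rm slice},\ \omega_{\rm loop}\}.$$
*In particular, for zero inflow, $\omega_{\rm num}=\max\{\omega_{\rm pde},\omega_{\rm slice}\}$, which does not depend on $r$.*

*Proof.* We use Lemma 3.5 throughout.

**Step 1. The upper bound.** Take a discrete quasimode of exponent $\gamma>\omega_{\rm slice}$. Since $f_+$ is bounded and $B$ is compact, we may assume that the inflow converges strongly to some $g$.

Suppose $\tau$ is bounded along a subsequence. Changing $F$ by $o(1)$, we may assume that $\lambda$ is fixed. By Lemma 3.3, $f-RQf$ converges. Hence $f$ is tight for each $\xi_i$. This follows from Lemma 3.8(a) if the velocities span $\mathbb R^d$, and from Lemma 3.8(b) if they do not. So $f$ is precompact. By Lemma 3.3, any limit is an eigenvector of $\mathcal A$ with eigenvalue $\lambda$. Thus $\gamma\le\omega_{\rm pde}$.

Suppose instead that $|\tau|\to\infty$. Along a subsequence Lemma 3.9(b) applies, and compactness of $B$ gives $g=B\mathcal W(\gamma,\theta,s)g$. If $g$ were zero, then $(I-RQ)f\to0$, contrary to Lemma 3.9(a). Thus $\gamma\le\omega_{\rm loop}$.

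**Step 2. $\omega_{\rm loop}\le\omega_{\rm num}$.** Let $g=B\mathcal W(\gamma,\theta,s)g$ with $g\ne0$. By almost periodicity, the set of $\tau$ for which $(e^{-\mathrm i\tau/a})_a$ lies in a given neighbourhood of $\theta$ has bounded gaps. We can therefore choose $\tau\to\infty$ with $h\tau^2/2\to s$ and $e^{-\mathrm i\tau/a}\to\theta_a$.

Take $\lambda=\gamma+\mathrm i\tau$ and the bounded sequence $f$ constructed in Lemma 3.9(b). Then $F-Qf\to0$ and $P_hg-Bf_+\to0$. No subsequence of $f$ tends to zero, since Lemma 3.2(c) would then give $g=0$. After normalization, $f$ is a quasimode of exponent $\gamma$.

**Step 3. $\omega_{\rm slice}\le\omega_{\rm num}$.** Let $\Phi$ be a normalized solution of (2.5) on $\Omega_{y_0}$. Extend it by zero to $E$ and to the remaining components. With $\phi_\varepsilon$ as in Lemma 3.8, put
$$u_\varepsilon(x'+y)=1_\Omega\,\Phi(x')\,\phi_\varepsilon(y-y_0).$$
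Since $\Omega$ is open and convex and $\Omega_{y_0}$ is non-empty, $\Omega_y\to\Omega_{y_0}$ in measure as $y\to y_0$. Therefore, as $\varepsilon\to0$,
$$\|u_\varepsilon\|\to1,\qquad u_{\varepsilon,k}-1_\Omega\,\mu_k(D,\eta)(Qu_\varepsilon)_k\to0\quad(v_k\in E). \tag{3.14}$$

Choose a non-zero $\eta'\in E^\perp$ with $v_l\cdot\eta'\ne0$ for all $v_l\notin E$, and put $\eta_h=h^{-1/2}\eta+h^{-1/4}\eta'$. For fixed $\varepsilon$, solve (3.4) with $g=0$ and
$$F=P_h(e^{\mathrm i\eta_h\cdot x}Qu_\varepsilon)=e^{\mathrm i\eta_h\cdot x}Qu_\varepsilon+o(1).$$
For $v_k\in E$, (3.8) and (3.9) give
$$e^{-\mathrm i\eta_h\cdot x}f_k\to1_\Omega\,\mu_k(D,\eta)(Qu_\varepsilon)_k .$$
For $v_l\notin E$, the sequence $f_l$ is tight for both $v_l\cdot\xi$ and $v_l\cdot(\xi-\eta_h)$, so $f_l\to0$. Finally, $F\rightharpoonup0$. Lemma 3.3 gives $f_+\rightharpoonup0$, and so $Bf_+\to0$. Letting $\varepsilon\to0$ sufficiently slowly and using (3.14), we obtain a quasimode of exponent $\operatorname{Re}\lambda$.

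Lemma 3.6 supplies the remaining inequality. ∎

**Corollary 3.11.** *In Theorem 3.10, suppose that the numbers $1/a$, $a\in\mathsf A$, are rationally independent. This holds, for example, if all non-zero $|v_{ki}|$ are equal.*

(a) *Suppose the structural stability condition of [16] holds, that is, $\Lambda_0Q$ is symmetric and non-positive for some positive diagonal matrix $\Lambda_0$. Then $\omega_{\rm num}<0$ if and only if $\omega_{\rm pde}<0$.*

(b) *Suppose that all velocities are axis-parallel, or that $d=2$ and parallel velocities have equal length. Then $\omega_{\rm num}=\omega_{\rm pde}$.*

*Proof.* When $s=0$ or $\eta=0$, the constructions in Steps 2 and 3 also apply to (2.2). Omit $P_h$, replace $Z$ by $e^{-\lambda x_i/a}$, and replace $\eta_h$ by $n\eta'$ with $n\to\infty$. The modulation then factors out exactly for the components in $\mathcal K$ or $E$. The other components tend to zero by the Riemann–Lebesgue lemma along characteristics. We obtain continuous quasimodes. Hence loop exponents with $s=0$ and slice exponents with $\eta=0$ are at most $\omega_{\rm pde}$.

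By Kronecker's theorem, $\mathbb T$ is the full torus. Let $M(\gamma)$ be the maximum over $\theta$ of the spectral radius of $B\mathcal W(\gamma,\theta,0)$. Suppose $1$ is an eigenvalue of some $B\mathcal W(\gamma,\theta,s)$. The coefficients in (2.7) lie in the closed polydisc with radii $e^{-\gamma/a}$. The spectral radius of a holomorphic operator function is subharmonic [14], so the maximum principle in each variable gives $M(\gamma)\ge1$.

The operators are compact, so $M$ is continuous. It tends to zero at $+\infty$, and hence $M(\gamma')=1$ for some $\gamma'\ge\gamma$. Rotating all $\theta_a$ by a common phase makes $1$ an eigenvalue at $\gamma'$, with $s=0$. Thus $\omega_{\rm loop}\le\omega_{\rm pde}$.

For (a), note that $\omega_{\rm slice}$ does not depend on $B$. Under the structural condition, [16, Theorem 3.8] gives $\omega_{\rm num}<0$ for $B=0$. Hence $\omega_{\rm slice}<0$ by Theorem 3.10.

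For (b), $\nu_k(\eta)$ has the same value for all $v_k\in E$ when $\eta\in E^\perp$. It only shifts the eigenvalues of (2.5) to the left, so $\omega_{\rm slice}\le\omega_{\rm pde}$. ∎

### 3.5 Axis-parallel velocities of equal length

Pointwise laws, such as the edge-to-edge laws of [16], are not compact. In case (II) they can be treated directly.

**Theorem 3.12.** *Let the velocities be axis-parallel with common length $a>0$, let $Q$ be any constant real matrix, and let $B$ be bounded. Under (3.1) and (3.3), $\omega_{\rm num}=\omega_{\rm pde}$.*

*Proof.* Take a discrete quasimode of exponent $\gamma$, and write $\zeta=\zeta_a$. Number the cells of each grid line in the direction of $v_k$. Then (3.4) reads
$$f_j=\zeta f_{j-1}+\frac{\zeta h}{a}F_j .$$
Put $\lambda'=-(a/h)\log\zeta$ and $\varkappa=-\zeta\log\zeta/(1-\zeta)$, with $\varkappa=1$ if $\zeta=1$. Then $\varkappa\to1$.

Let $f^c$ solve (2.2) at $\lambda'$, with source $\varkappa F$ and the same inflow. Its values at the downstream ends of the cells satisfy the same recursion. Hence
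$$f^c_+=f_+,\qquad\|f^c-f\|\le Ch(|\lambda'|+1)\to0 .$$
By (3.12), $\operatorname{Re}\lambda'$ is bounded and at least $\gamma+o(1)$. So a subsequence of $f^c$ is a continuous quasimode of exponent at least $\gamma$. Lemmas 3.5 and 3.6 conclude the proof. ∎

## 4 The coplanar model and two counterexamples

### 4.1 The coplanar model

The coplanar model has four velocities $(\pm a,0)$ and $(0,\pm a)$. The laws (4.4)–(4.6) of [16] are the restrictions to grid functions of
$$f_3(t,x,0)=k_1f_2(t,0,x)+k_2f_4(t,x,0),$$
with zero inflow on the other edges. Stability is proved there under explicit bounds on $k_1$ and $k_2$.

Theorem 3.12 applies to all gains. For a fixed mean free path and under (3.1), the scheme is uniformly exponentially stable on fine meshes exactly when the model is exponentially stable. The optimal rates also coincide.

### 4.2 A gas mixture with the wrong numerical decay rate

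Let $d=2$, $e=(1,1)/\sqrt2$ and $e'=(1,-1)/\sqrt2$. Heavy particles of mass $m$ have velocities $v_{1,2}=\pm e$. Light particles of mass $1$ have velocities $v_{3,4}=\pm me$ and $v_{5,6}=\pm me'$.

The binary collisions $1+4\leftrightarrow2+3$ and $3+4\leftrightarrow5+6$ conserve mass, momentum and energy. We give them the rates $\beta/2$ and $m^2/2$. Linearizing at the state $(1,\dots,1)$ yields
$$Q=-\frac\beta2\,b_1b_1^T-\frac{m^2}2\,b_2b_2^T,\qquad b_1=(1,-1,-1,1,0,0)^T,\quad b_2=(0,0,1,1,-1,-1)^T .$$
We impose zero inflow. All hypotheses of [16] hold, so $\omega_{\rm num}<0$. Let $j_{1,1}=3.8317\ldots$ be the first positive zero of the Bessel function $J_1$.

**Theorem 4.1.** *Let $\varepsilon>0$. If $\beta$ is sufficiently large and $m\ge m_0(\beta,\varepsilon)$, then for every $r$ satisfying (3.1),*
$$-\omega_{\rm pde}\ge\frac{j_{1,1}^2/2-\varepsilon}{\beta},\qquad0<-\omega_{\rm num}\le\frac{\pi^2/2+\varepsilon}{\beta}.$$
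*In particular, since $\pi^2/j_{1,1}^2<0.68$, the numerical decay rate can be less than $0.68$ times the true one.*

*Proof.* Use coordinates $(x,y)$ along $(e,e')$, centred so that $\Omega=\{|x|+|y|<L\}$ with $L=1/\sqrt2$. Put $\rho_i=(f_{2i-1}+f_{2i})/\sqrt2$ and $u_i=(f_{2i-1}-f_{2i})/\sqrt2$. The equation $\mathcal Af=\lambda f$ becomes
$$\begin{aligned}
\lambda\rho_1+\partial_xu_1&=0,&\lambda u_1+\partial_x\rho_1&=-\beta(u_1-u_2),\\
\lambda\rho_2+m\partial_xu_2&=-m^2(\rho_2-\rho_3),\quad&\lambda u_2+m\partial_x\rho_2&=\beta(u_1-u_2),\\
\lambda\rho_3+m\partial_yu_3&=m^2(\rho_2-\rho_3),&\lambda u_3+m\partial_y\rho_3&=0 .
\end{aligned}\tag{4.1}$$

**Step 1. A slow slice.** Take $E=\mathbb Re$ and the diagonal $y=0$. Choose $\eta\in\mathbb Re'$ so that $\nu_k(\eta)=\beta^{-2}|v_k|$ for $k\le4$. The operator in (2.5) has a heavy block $A_H$ and a light block $A_L$, coupled by operators of norm $\beta$. The operator $A_L+m\beta^{-2}$ generates a contraction semigroup, while
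$$A_H(\rho_1,u_1)=(-\partial_xu_1,\ -\partial_x\rho_1-\beta u_1)-\beta^{-2}(\rho_1,u_1)$$
does not depend on $m$.

The pair $\rho_1=\cos\kappa x$, $u_1=(\alpha/\kappa)\sin\kappa x$ is an eigenfunction of $A_H$ with eigenvalue $-\alpha-\beta^{-2}$, provided
$$\kappa^2=\alpha(\beta-\alpha),\qquad\cot(\kappa L)=\alpha/\kappa .$$
Take for $\alpha$ the smaller root of the first equation. As $\beta\to\infty$, the intermediate value theorem gives a solution of the second with $\kappa L\to\pi/2$. Hence $\beta\alpha\to\pi^2/2$.

Fix $\beta$ and a small circle around this isolated eigenvalue. On the circle, $\|(\lambda-A_L)^{-1}\|\to0$ as $m\to\infty$. By the Schur complement formula, the resolvent of the slice operator converges there in norm to $(\lambda-A_H)^{-1}\oplus0$. Its Riesz projection is thus non-zero for large $m$. The slice operator has compact resolvent, so it has an eigenvalue inside the circle. Theorem 3.10 gives the bound on $\omega_{\rm num}$.

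**Step 2. Slow modes of the model.** Suppose that $\omega_{\rm pde}\ge-c/\beta$ along a sequence with $\beta\to\infty$ and $m\ge\beta$. It suffices to show that $c\ge j_{1,1}^2/2$.

By the Gearhart–Prüss theorem, there are unit vectors $f$ in the domain of $\mathcal A$ with $(\lambda-\mathcal A)f=o(1/\beta)$ and $\operatorname{Re}\lambda\ge-(c+o(1))/\beta$. The energy identity reads
$$\beta\|u_1-u_2\|^2+m^2\|\rho_2-\rho_3\|^2+\tfrac12\|f_+\|^2=-\operatorname{Re}\lambda+o(1/\beta).$$
Therefore
$$\beta^2\|u_1-u_2\|^2\le c+o(1),\qquad m\|\rho_2-\rho_3\|\to0,\qquad f_+\to0,\qquad\operatorname{Re}\lambda\to0 .$$

Each light component solves a transport equation with zero inflow, a source of norm $o(m)$ and crossing time at most $\sqrt2/m$. So $f_3,\dots,f_6\to0$. It follows that $u_1\to0$ and $\|\rho_1\|\to1$.

The first row of (4.1) and an integration by parts give
$$\lambda\|\rho_1\|^2=\langle u_1,\partial_x\rho_1\rangle+o(1)=-\bar\lambda\|u_1\|^2+o(1).$$
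Thus $\lambda\to0$. Now (4.1) yields
$$\|\partial_x\rho_1\|^2\le c+o(1),\qquad\partial_x(\rho_1+m\rho_2)\to0,\qquad\partial_y(m\rho_3)\to0 .$$
Recall that $m(\rho_2-\rho_3)\to0$. By Poincaré's inequality along chords, there are sequences of functions $\chi_1,\chi_2$ such that
$$\rho_1=\chi_1(x)+\chi_2(y)+o(1)\quad\text{in }L^2(\Omega). \tag{4.2}$$

**Step 3. Compactness of $\rho_1$.** Cut $\Omega$ into strips $y\in I'$ of height $\varepsilon'$. In each strip take the largest rectangle $I\times I'\subset\Omega$, and discard it if $|I|<\varepsilon'$. Let $\rho^0(y)$ be the mean of $\rho_1$ over the leftmost subinterval of $I$ of length $\varepsilon'$.

By (4.2), $\rho_1-\rho^0$ differs on $I\times I'$ by $o(1)$ from its own average over $y\in I'$. That average is bounded in $H^1(I)$. Hence $\rho_1-\rho^0$ is precompact in $L^2(I\times I')$.

The points used to define $\rho^0$, and those outside the rectangles, lie within $2\varepsilon'$ of an end of their chord $y=\mathrm{const}$. At such points, $|\rho_1|$ is at most its modulus at that end plus $\sqrt{2\varepsilon'}\,\|\partial_x\rho_1\|_{L^2(\text{chord})}$. The end values tend to zero in $L^2(dy)$, because $f_+\to0$. So $\rho_1$ lies within $O(\sqrt{\varepsilon'})+o(1)$ of a precompact sequence. Since $\varepsilon'$ is arbitrary, $\rho_1$ is precompact.

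**Step 4. The limit.** A limit $\rho$ satisfies $\|\rho\|=1$, $\|\partial_x\rho\|^2\le c$ and $\partial_x\partial_y\rho=0$. It vanishes at both ends of almost every chord $y=\mathrm{const}$. Hence $\rho=\chi(x)-\chi(L-|y|)$ for an even function $\chi$. With $\psi(t)=\chi(L(1-t))$, we compute
$$\|\rho\|^2=4L^2\int_0^1\Big|\psi-\int_0^1\psi\Big|^2dt,\qquad\|\partial_x\rho\|^2=4\int_0^1t\,|\psi'|^2dt .$$
Regard $t$ as the squared radius in the unit disc. The first non-zero radial Neumann eigenvalue of the disc is $j_{1,1}^2$, so the ratio of the second integral to the first is at least $j_{1,1}^2/4$. Therefore $c\ge j_{1,1}^2/(4L^2)=j_{1,1}^2/2$. ∎

**Remark 4.2.** The proof has a physical reading. In the model, a thin filament of heavy gas along the diagonal escapes by dragging the light gas with it. In the scheme, the much larger numerical viscosity of the light gas suppresses this shear flow at width $\sqrt{\Delta x}$. The heavy gas must then diffuse through a gas at rest. Refining the mesh makes the filament thinner but does not restore its decay rate.

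### 4.3 A stable closed loop with an unstable scheme

The arithmetic hypothesis of Corollary 3.11 cannot be dropped. Take $d=1$, $v_1=1$, $v_2=\frac12$, $Q=0$, $0<r<1$, and
$$f_1(t,0)=f_2(t,0)=2\varrho f_1(t,1)-\varrho^2f_2(t,1),\qquad\varrho=\tfrac45 .$$
The common inflow satisfies $g(t)=2\varrho g(t-1)-\varrho^2g(t-2)$. Hence $\omega_{\rm pde}=\log\frac45<0$.

For $\theta=(1,1)$ and $X=e^{-\gamma-s(1-r)}$, the loop condition is
$$1-2\varrho X+\varrho^2e^{-2s}X^2=0. \tag{4.3}$$
If $e^{-2s}=3/4$, one root is $1/X=3\varrho/2$. Theorem 3.10 gives
$$\omega_{\rm num}\ge\log\frac65+(1-r)\log\frac{\sqrt3}2>\log\frac{3\sqrt3}5>0 .$$

Here the instability is also spectral. The number $z$ is an eigenvalue of $U$ whenever $1-2\varrho\zeta_1^{1/h}+\varrho^2\zeta_{1/2}^{1/h}=0$. Put $\lambda=\gamma+\mathrm i\tau_h$, with $\tau_h\in2\pi\mathbb Z$ and $h\tau_h^2/2\to s$. By (3.12), the left side converges to that of (4.3), locally uniformly in $\gamma\in\mathbb C$. By Hurwitz's theorem, the scheme has an exponentially growing eigenmode on every sufficiently fine mesh.

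## 5 Concluding remarks

For linear discrete-velocity models on a cube, with non-zero velocities, compact feedback and a strict CFL condition, we have found the exact mesh-uniform exponent of the upwind splitting scheme. Numerical viscosity acts at order one on frequencies of order $\Delta x^{-1/2}$. It can reduce the decay rate of a physical model without any feedback, and it can destabilize a closed loop with commensurate transit times. Neither effect occurs for the coplanar model.

Several questions remain. The exponent $\omega_{\rm num}$ bounds the upper limit of $\Delta t^{-1}\log\operatorname{spr}(U)$, where $\operatorname{spr}$ is the spectral radius. We do not prove that they are equal. In particular, Theorem 4.1 concerns estimates with mesh-independent constants and makes no claim about individual eigenvalues of $U$. We also do not treat equality in the CFL condition, or non-compact feedback outside case (II), where different slices can be coupled through the boundary.
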